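\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{\mathbf{u}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{A simpler analysis of randomized CholeskyQR\\ for sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Guan and Fan on the
orthogonality and the residual of randomized CholeskyQR2 for sparse matrices.
We write the algorithm as two calls of one routine and prove a single lemma
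about this routine: its computed output is close to its exact output times an
orthogonal matrix. The lemma takes the place of the five lemmas of the original
proof and of the stability theorem for CholeskyQR which that proof quotes. All
constants of the theorem are kept, and both Cholesky factorizations are shown to
run to completion. The corresponding bounds for deterministic CholeskyQR2 follow
in a few lines.
\end{abstract}

\section{Introduction}
CholeskyQR factors a tall matrix of full column rank in three steps: it forms
the Gram matrix, computes its Cholesky factor, and solves a triangular system.
Algorithm~\ref{alg:pass} lists these steps with one extra freedom. The matrix
$B$ which supplies the Gram matrix may differ from the right-hand side $V$ of
the triangular system. We call this routine a \emph{pass}. Ordinary CholeskyQR
of $X$ is $\mbox{Pass}(X,X)$.

\begin{algorithm}[H]
\caption{$[U,T]=\mbox{Pass}(B,V)$}
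\label{alg:pass}
\begin{algorithmic}[1]
\REQUIRE $B\in\mathbb{R}^{r\times n}$ of rank $n$, $V\in\mathbb{R}^{m\times n}$.
\ENSURE $U\in\mathbb{R}^{m\times n}$, upper triangular $T\in\mathbb{R}^{n\times n}$.
\STATE $G=B^{\top}B$,
\STATE $T=\mbox{Cholesky}(G)$,
\STATE $U=VT^{-1}$, by substitution in each row.
\end{algorithmic}
\end{algorithm}

\subsection{Development of the analysis of CholeskyQR}
Yamamoto, Nakatsukasa, Yanagisawa and Fukaya \cite{YNYF} bounded the loss of
orthogonality of CholeskyQR and showed that a second run, which gives
CholeskyQR2, repairs it when the input is not too ill-conditioned. Randomized
variants take the first triangular factor from a sketch of the input
\cite{FGL,Bal}. Their rounding errors were studied by Balabanov \cite{Bal} and
by Higgins, Szyld, Boman and Yamazaki \cite{HSBY}. Garrison and Ipsen \cite{GI}
obtained $2$-norm perturbation bounds for CholeskyQR with a given
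preconditioner. More recently, Balabanov, Melnichenko and Mahoney \cite{BMM}
gave a modular analysis of variants which do not form the orthogonal factor, and
Liu and Fasi \cite{LF} analyzed mixed-precision preconditioners.

Guan and Fan \cite{GF} consider RCholeskyQR2, in which the first triangular
factor is the Cholesky factor of the Gram matrix of the sketch. Their main
result, \cite[Theorem~3.3]{GF}, gives explicit bounds on its orthogonality and
residual for sparse inputs.

\subsection{Our considerations and contributions}
The proof in \cite{GF} treats the two stages of RCholeskyQR2 by different means.
For the first stage, five lemmas and two separate chains of inequalities bound
the largest and the smallest singular value of the intermediate factor. For the
second stage, the orthogonality bound of \cite{YNYF} is quoted.

Both stages are passes, so we look for one statement about a pass which serves
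both. It is Lemma~\ref{lem:pass}: the computed $U$ is close to $VT_{*}^{-1}$ for
some $T_{*}$ which satisfies $T_{*}^{\top}T_{*}=B^{\top}B$ \emph{exactly}. We do
not ask $T_{*}$ to be triangular. It can then be written down with a symmetric
square root, and the perturbation theory needed is the inequality
$\abs{h-1}\le\abs{h^{2}-1}$ for $h>0$. In the first stage, the singular values
of $VT_{*}^{-1}$ are read off from the distortion of the sketch. In the second
stage, $VT_{*}^{-1}$ has orthonormal columns.

This proves \cite[Theorem~3.3]{GF} with its original constants and no additional
hypothesis. The only results we quote are Weyl's inequality and the textbook
error bounds for a product, a Cholesky factorization and a triangular solve. The
ideas taken from earlier work are listed in Section~\ref{sec:compare}.

\subsection{Outline of this work and notations}
Section~\ref{sec:pre} states the quoted results. Section~\ref{sec:main} contains
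the theorem, the lemma and their proofs. Section~\ref{sec:ext} treats
CholeskyQR2 and compares the proof with earlier ones, and
Section~\ref{sec:con} concludes.

We write $\norm{\cdot}_{2}$ and $\norm{\cdot}_{F}$ for the spectral and
Frobenius norms, $\sigma_{1}(M)\ge\dots\ge\sigma_{n}(M)$ for the singular values
of a tall matrix $M$ with $n$ columns, and
$\kappa_{2}(M)=\sigma_{1}(M)/\sigma_{n}(M)$. Absolute values of matrices and
inequalities between matrices are entrywise. We use the standard model of
floating-point arithmetic with unit roundoff $\uu$: the inputs are stored
exactly, and each arithmetic operation or square root returns its exact result
times $1+\xi$ with $\abs{\xi}\le\uu$. Matrices named in an algorithm are the
computed ones. A computed Gram matrix is defined by its upper triangle, so it is
symmetric. We put $\gamma_{l}=l\uu/(1-l\uu)$ and note that
$\gamma_{l}\le1.02\,l\uu$ when $l\uu\le\frac{1}{55}$.

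\section{Some theoretical results from the literature}
\label{sec:pre}

\subsection{Lemmas for rounding error analysis}

\begin{lemma}[Weyl's inequality \cite{SS}]
\label{lem:weyl}
For matrices of the same size,
$\abs{\sigma_{i}(M)-\sigma_{i}(N)}\le\norm{M-N}_{2}$ for every $i$.
\end{lemma}

\begin{lemma}[Rounding errors of the basic operations]
\label{lem:basic}
The following bounds hold for any choice of the relative errors $\xi$ with
$\abs{\xi}\le\uu$.
\begin{enumerate}
\item[(a)] If $M$ has $l$ columns, the computed product $P$ of $M$ and $N$
satisfies $\abs{P-MN}\le\gamma_{l}\abs{M}\abs{N}$.
\item[(b)] If the Cholesky factorization of a symmetric positive definite
$G\in\mathbb{R}^{n\times n}$ runs to completion, its output satisfies
$\abs{T^{\top}T-G}\le\gamma_{n+1}\abs{T}^{\top}\abs{T}$.
\item[(c)] If $T\in\mathbb{R}^{n\times n}$ is triangular and nonsingular, the
solution of $UT=V$ computed by substitution satisfies
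$\abs{UT-V}\le\gamma_{n}\abs{U}\abs{T}$.
\end{enumerate}
\end{lemma}

These are in \cite[Section~3.5, Theorem~10.3 and Theorem~8.5]{Higham}, the last
one being applied to each row. We turn them into norm bounds through
$\norm{\,\abs{M}\abs{N}\,}_{F}\le\norm{M}_{F}\norm{N}_{F}$.

\subsection{Matrix sketching}

\begin{definition}[Oblivious subspace embedding, see \cite{Bal}]
\label{def:ose}
Let $0\le\epsilon<1$, $\alpha=\sqrt{1-\epsilon}$ and $\beta=\sqrt{1+\epsilon}$.
A random $\Omega\in\mathbb{R}^{s\times m}$ is an $(\epsilon,p,n)$ oblivious
$l_{2}$-subspace embedding if, for each fixed $X\in\mathbb{R}^{m\times n}$, the
event
\begin{equation}
\alpha\norm{Xx}_{2}\le\norm{\Omega Xx}_{2}\le\beta\norm{Xx}_{2}
\quad\mbox{for all }x\in\mathbb{R}^{n}
\label{eq:event}
\end{equation}
has probability at least $1-p$.
\end{definition}

The definition in \cite{GF} is written with inner products. Taking its two
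vectors equal gives \eqref{eq:event}.

\section{Rounding error analysis of RCholeskyQR2 for sparse matrices}
\label{sec:main}

\subsection{The structure of RCholeskyQR2}
Algorithm~\ref{alg:r} is RCholeskyQR2 of \cite{GF}, with the same operations
grouped into two passes.

\begin{algorithm}[H]
\caption{$[Q,R]=\mbox{RCholeskyQR2}(X)$}
\label{alg:r}
\begin{algorithmic}[1]
\REQUIRE $X\in\mathbb{R}^{m\times n}$ of rank $n$,
$\Omega\in\mathbb{R}^{s\times m}$ with $n\le s\le m$.
\ENSURE $Q\in\mathbb{R}^{m\times n}$, upper triangular $R\in\mathbb{R}^{n\times n}$.
\STATE $A=\Omega X$,
\STATE $[W,Y]=\mbox{Pass}(A,X)$,
\STATE $[Q,Z]=\mbox{Pass}(W,W)$,
\STATE $R=ZY$.
\end{algorithmic}
\end{algorithm}

\subsection{The model of the sparse matrices}

\begin{definition}[The model of Guan and Fan]
\label{def:sparse}
Of the columns of $X$, $v$ are called dense. Each of these has at most $t_{1}$
non-zero entries, all of absolute value at most $c_{1}$. Each other column has
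at most $t_{2}$ non-zero entries, all of absolute value at most $c_{2}$.
\end{definition}

Summing the squares of the entries gives the only consequence of the model that
we need:
\begin{equation}
\norm{X}_{F}\le j\norm{X}_{2},\qquad
j=\frac{\sqrt{vt_{1}c_{1}^{2}+nt_{2}c_{2}^{2}}}{\norm{X}_{2}}.
\label{eq:j}
\end{equation}

\subsection{RCholeskyQR2 for sparse matrices}

\subsubsection{Settings}
Besides $\alpha$, $\beta$ and $j$, we use the abbreviations
\[
\tau=mn\uu+n(n+1)\uu,\qquad \omega=1.02\,m\uu\norm{\Omega}_{F},\qquad k=\omega j.
\]

\begin{assumption}[The assumption on the sketch]
\label{ass}
$\Omega\in\mathbb{R}^{s\times m}$ is an $(\epsilon,p,n)$ oblivious
$l_{2}$-subspace embedding with $n\le s\le m$ and
\[
\frac{\alpha}{\beta}\ge\frac{116}{11}\sqrt{\tau}+\frac{3}{88}.
\]
\end{assumption}

The condition on the input is
\begin{equation}
\kappa_{2}(X)\le\min\left(\frac{\alpha}{10.5\,k},\
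\frac{\alpha}{10.5\,j(\beta+\omega)\sqrt{(s+n+1)\uu}}\right).
\label{eq:kappa}
\end{equation}

\subsubsection{Theoretical results}

\begin{theorem}[Rounding error analysis of RCholeskyQR2 \cite{GF}]
\label{thm:main}
Let $X\in\mathbb{R}^{m\times n}$ have rank $n$ and follow
Definition~\ref{def:sparse}. Under Assumption~\ref{ass} and \eqref{eq:kappa},
with probability at least $1-p$, Algorithm~\ref{alg:r} runs to completion and
\[
\norm{Q^{\top}Q-I_{n}}_{F}\le d,\qquad \norm{QR-X}_{F}\le b\norm{X}_{2}.
\]
Here, $d=5a^{2}\tau$, $a=\dfrac{1.16}{0.88\,\alpha/\beta-0.03}$ and
\[
b=\frac{1.22+1.24\sqrt{1+d}}{\alpha}\,(\beta+\omega)\,jn\sqrt{n}\,\uu
+\frac{1.24\sqrt{1+d}}{\alpha}\,(\beta+k)\,n^{2}\uu.
\]
\end{theorem}

Condition \eqref{eq:kappa} involves $\norm{\Omega}_{F}$, which may be random. To
leave no ambiguity, we prove the conclusions for \emph{every} $\Omega$ which
satisfies \eqref{eq:event} and \eqref{eq:kappa}. Probability enters only through
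the event \eqref{eq:event}. The statement in \cite{GF} also assumes
$mn\uu\le\frac{1}{64}$ and $n(n+1)\uu\le\frac{1}{64}$. We will see that both
follow from Assumption~\ref{ass}.

\subsection{A lemma for proving Theorem~\ref{thm:main}}
For $B\in\mathbb{R}^{r\times n}$ of rank $n$, all errors of a pass are
controlled by the number
\[
\theta(B)=(r+n+1)\uu\,\frac{\norm{B}_{F}^{2}}{\sigma_{n}(B)^{2}}.
\]

\begin{lemma}[Estimating one pass]
\label{lem:pass}
If $\theta=\theta(B)\le\frac{1}{55}$, then $[U,T]=\mathrm{Pass}(B,V)$ runs to
completion and
\begin{equation}
0.99\norm{Bx}_{2}\le\norm{Tx}_{2}\le1.01\norm{Bx}_{2}
\quad\mbox{for all }x\in\mathbb{R}^{n}.
\label{eq:T}
\end{equation}
Moreover, there is $T_{*}\in\mathbb{R}^{n\times n}$ with
$T_{*}^{\top}T_{*}=B^{\top}B$ such that $U_{*}=VT_{*}^{-1}$ satisfies
\begin{equation}
\norm{U-U_{*}}_{F}\le2\theta\norm{U_{*}}_{2}.
\label{eq:U}
\end{equation}
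\end{lemma}

\begin{proof}
Let $\sigma=\sigma_{n}(B)$ and $K=\norm{B}_{F}/\sigma$. Then $K\ge\sqrt{n}$, and
in particular $(r+n+1)\uu\le\frac{1}{55}$. The computed $G$ is positive
definite, since $\norm{G-B^{\top}B}_{F}\le\gamma_{r}\norm{B}_{F}^{2}<\sigma^{2}$.
Suppose for now that its Cholesky factorization runs to completion.

Let $E=T^{\top}T-B^{\top}B$. Lemma~\ref{lem:basic}(a,b) gives
$\abs{E}\le\gamma_{r}\abs{B}^{\top}\abs{B}+\gamma_{n+1}\abs{T}^{\top}\abs{T}$.
Hence both $\norm{E}_{F}$ and $\tr E$ are at most
$e=\gamma_{r}\norm{B}_{F}^{2}+\gamma_{n+1}\norm{T}_{F}^{2}$. As
$\norm{T}_{F}^{2}=\norm{B}_{F}^{2}+\tr E\le\norm{B}_{F}^{2}+e$, we get
\begin{equation}
\norm{E}_{F}\le e\le\frac{\gamma_{r}+\gamma_{n+1}}{1-\gamma_{n+1}}\norm{B}_{F}^{2}
\le1.04\,\theta\sigma^{2}.
\label{eq:E}
\end{equation}
Thus $\abs{x^{\top}Ex}\le0.019\norm{Bx}_{2}^{2}$, which gives \eqref{eq:T}.

Let $H$ be the symmetric positive definite square root of
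$T^{-\top}B^{\top}BT^{-1}=I_{n}-T^{-\top}ET^{-1}$, and take $T_{*}=HT$. Then
$T_{*}^{\top}T_{*}=B^{\top}B$ and $VT^{-1}=U_{*}H$, so that
\begin{equation}
U-U_{*}=U_{*}(H-I_{n})+(UT-V)T^{-1}.
\label{eq:id}
\end{equation}
Each eigenvalue $h$ of $H$ satisfies $\abs{h-1}\le\abs{h^{2}-1}$. With
\eqref{eq:T}, \eqref{eq:E} and Lemma~\ref{lem:basic}(c), we therefore have
\begin{align*}
\norm{H-I_{n}}_{F}&\le\norm{T^{-\top}ET^{-1}}_{F}
\le\frac{1.04\,\theta}{0.99^{2}}\le1.1\,\theta,\\
\norm{(UT-V)T^{-1}}_{F}&\le1.02\,n\uu\cdot\sqrt{n}\norm{U}_{2}\cdot\frac{1.01}{0.99}K
\le0.6\,\theta\norm{U}_{2},
\end{align*}
where the last step uses $\sqrt{n}\le K$ and $2n\le r+n+1$. Now \eqref{eq:id}
gives
$\norm{U-U_{*}}_{F}\le1.7\,\theta\norm{U_{*}}_{2}+0.6\,\theta\norm{U-U_{*}}_{F}$,
and \eqref{eq:U} follows.

It remains to exclude breakdown. Multiply every relative error $\xi$ of the
Cholesky factorization by $\lambda\in[0,1]$, taking $\xi=0$ for operations which
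were not reached. Let $J$ be the set of $\lambda$ for which all $n$ radicands
are positive. It contains $0$ because $G$ is positive definite, and it is open
in $[0,1]$ by continuity. For $\lambda\in J$, the proof of \eqref{eq:T} applies
and gives $T_{ii}\ge\sigma_{n}(T)\ge0.99\sigma$. So the radicands are bounded
away from zero on $J$, and one after another they stay positive at any limit
point of $J$. Hence $J$ is also closed, and $1\in J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\Omega$ satisfying \eqref{eq:event} and \eqref{eq:kappa}. The inequality in
Assumption~\ref{ass} says that $0.88\,\alpha/\beta-0.03\ge8\cdot1.16\sqrt{\tau}$.
Hence $a>1$ and $\tau\le a^{2}\tau\le\frac{1}{64}$.

\subsubsection{The upper bound of orthogonality}
\emph{The sketch.} By Lemma~\ref{lem:basic}(a), \eqref{eq:j} and the first bound
in \eqref{eq:kappa},
\[
\norm{A-\Omega X}_{F}\le k\norm{X}_{2}\le0.1\,\alpha\,\sigma_{n}(X).
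\]
Together with \eqref{eq:event}, this gives
\begin{gather}
0.9\,\alpha\norm{Xx}_{2}\le\norm{Ax}_{2}\le1.1\,\beta\norm{Xx}_{2}
\quad\mbox{for all }x\in\mathbb{R}^{n},\label{eq:Ax}\\
\norm{A}_{F}\le(\beta+\omega)j\norm{X}_{2},\qquad
\norm{A}_{2}\le(\beta+k)\norm{X}_{2}.\label{eq:An}
\end{gather}

\emph{The first pass.} By \eqref{eq:Ax}, \eqref{eq:An} and the second bound in
\eqref{eq:kappa}, $\theta(A)\le(0.9\cdot10.5)^{-2}\le\frac{1}{81}$.
Lemma~\ref{lem:pass} provides $W_{*}=XY_{*}^{-1}$ with
$Y_{*}^{\top}Y_{*}=A^{\top}A$. For $y=Y_{*}x\ne0$, we have
$\norm{W_{*}y}_{2}/\norm{y}_{2}=\norm{Xx}_{2}/\norm{Ax}_{2}$. So the singular
values of $W_{*}$ lie in $[\frac{1}{1.1\beta},\frac{1}{0.9\alpha}]$. By
\eqref{eq:U} and Lemma~\ref{lem:weyl}, those of $W$ differ from them by at most
$\frac{2}{81}\cdot\frac{1}{0.9\alpha}\le\frac{0.03}{\alpha}$. Therefore,
\begin{equation}
\norm{W}_{2}\le\frac{1.15}{\alpha},\qquad
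\sigma_{n}(W)\ge\frac{0.9}{\beta}-\frac{0.03}{\alpha}>0,\qquad
\kappa_{2}(W)\le a.
\label{eq:W}
\end{equation}

\emph{The second pass.} We have
$\theta(W)\le\tau\kappa_{2}(W)^{2}\le a^{2}\tau\le\frac{1}{64}$.
Lemma~\ref{lem:pass} provides $Q_{*}=WZ_{*}^{-1}$ with
$Z_{*}^{\top}Z_{*}=W^{\top}W$. Thus $Q_{*}^{\top}Q_{*}=I_{n}$ and
$\norm{Q-Q_{*}}_{F}\le2\theta(W)$, so that
\begin{equation}
\norm{Q^{\top}Q-I_{n}}_{F}\le2\norm{Q-Q_{*}}_{F}+\norm{Q-Q_{*}}_{F}^{2}
\le5\,\theta(W).
\label{eq:orth}
\end{equation}
Since $5\,\theta(W)\le d$, the bound of orthogonality is proved.

\subsubsection{The upper bound of residual}
We write $QR-X=(WY-X)+Q(R-ZY)+(QZ-W)Y$ and apply Lemma~\ref{lem:basic}(a,c) to
the three differences. By \eqref{eq:T}, $\norm{Y}\le1.01\norm{A}$ and
$\norm{Z}\le1.01\norm{W}$ in both the spectral and the Frobenius norm. Hence
\begin{equation}
\begin{split}
\norm{QR-X}_{F}&\le\gamma_{n}\bigl(\norm{W}_{F}\norm{Y}_{F}
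+\norm{Q}_{2}\norm{Z}_{F}\norm{Y}_{F}+\norm{Q}_{F}\norm{Z}_{F}\norm{Y}_{2}\bigr)\\
&\le1.05\,n\sqrt{n}\,\uu\norm{W}_{2}
\bigl((1+\norm{Q}_{2})\norm{A}_{F}+\sqrt{n}\norm{Q}_{2}\norm{A}_{2}\bigr).
\end{split}
\label{eq:res}
\end{equation}
We insert \eqref{eq:An}, the bound $1.05\norm{W}_{2}\le1.21/\alpha$ from
\eqref{eq:W}, and $\norm{Q}_{2}\le\sqrt{1+d}$. The result is $b\norm{X}_{2}$
with $1.21$ in place of both $1.22$ and $1.24$. Theorem~\ref{thm:main} is
proved. \qed

\begin{remark}
The matrix $T_{*}$ is an orthogonal matrix times the exact Cholesky factor of
$B^{\top}B$. So $U_{*}$ is the output of the pass in exact arithmetic, times an
orthogonal matrix. Neither singular values nor orthonormality depend on this
orthogonal matrix, and the residual does not involve $U_{*}$. This is why we
never need to estimate it.
\end{remark}

\section{Some extensions and comparisons}
\label{sec:ext}

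\subsection{CholeskyQR2 for sparse matrices}
CholeskyQR2 is Algorithm~\ref{alg:r} with $A=X$. The following result is stated
in \cite[Corollary~4.1]{GF} without a written proof.

\begin{corollary}[Rounding error analysis of CholeskyQR2]
\label{cor}
Let $X\in\mathbb{R}^{m\times n}$ have rank $n$ and follow
Definition~\ref{def:sparse}. If $8j\kappa_{2}(X)\sqrt{(m+n+1)\uu}\le1$, then
CholeskyQR2 runs to completion and
\[
\norm{Q^{\top}Q-I_{n}}_{F}\le6\tau,\qquad
\norm{QR-X}_{F}\le(2.30\,j+1.21\sqrt{n})\,n\sqrt{n}\,\uu\norm{X}_{2}.
\]
\end{corollary}

\begin{proof}
We have $\tau\le\theta(X)\le\frac{1}{64}$. By Lemma~\ref{lem:pass}, $W$ is
within $\frac{1}{32}$ of a matrix with orthonormal columns. So
$\norm{W}_{2}\le\frac{33}{32}$ and
$\theta(W)\le(\frac{33}{31})^{2}\tau\le1.14\,\tau\le\frac{1}{55}$. The lemma
applies again. It gives \eqref{eq:orth}, which is the first bound, and
$\norm{Q}_{2}\le1+\frac{2}{55}\le1.04$. The second bound follows from
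\eqref{eq:res} with $A=X$ and \eqref{eq:j}.
\end{proof}

\subsection{Comparison with the existing proofs}
\label{sec:compare}
Table~\ref{tab} shows which steps of the proof in \cite{GF} have been removed.

\begin{table}[ht]
\caption{Comparison of the two proofs of Theorem~\ref{thm:main}}
\label{tab}
\centering
\smallskip
\small
\begin{tabular}{||p{0.19\textwidth} p{0.40\textwidth} p{0.29\textwidth}||}
\hline
Step & Proof in \cite{GF} & This work\\
\hline
Preparation & Five lemmas on the first stage & Lemma~\ref{lem:pass}\\
\hline
$\kappa_{2}(W)\le a$ & An upper and a lower chain of estimates through
$AY^{-1}$, $\Omega XY^{-1}$ and $XY^{-1}$ & The lemma with $(B,V)=(A,X)$\\
\hline
Orthogonality & Quoted from \cite{YNYF} & The lemma with $(B,V)=(W,W)$\\
\hline
$\norm{Y}_{2}$, $\norm{Z}_{2}$ & Based on results of \cite{YNYF} &
Contained in the lemma\\
\hline
Existence of $Y$ & Not discussed & Contained in the lemma\\
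\hline
\end{tabular}
\end{table}

The closest general result is \cite[Theorem~3.1]{GI}, which is proved in eight
steps. It bounds the errors in the $2$-norm in terms of the condition number of
the preconditioned matrix. To reach Theorem~\ref{thm:main} from it, one would
still have to analyze the computed factor $Y$ and to redo the bounds in the
Frobenius norm. In \cite{Bal,HSBY}, the analyzed preconditioner comes from a
backward stable QR factorization of the sketch, not from its Gram matrix. In
\cite{BMM}, one result on CholeskyQR is reused for several algorithms, as it is
here, but those algorithms do not compute $W$ and $Q$.

Several ingredients of our proof are known. The plan of bounding
$\kappa_{2}(W)$ first is common to \cite{YNYF,HSBY,GF}. The use of the trace in
\eqref{eq:E} and the splitting of the residual are taken from \cite{GF}, and
the matrix $T^{-\top}ET^{-1}$ is standard since \cite{YNYF}. Balabanov
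\cite{Bal} describes the first stage as CholeskyQR in a sketched inner product.
Reading the singular values of an exactly preconditioned matrix from the
distortion of the sketch goes back to \cite{RT}. The matrix $H$ is the symmetric
polar factor of $BT^{-1}$, and $\norm{H-I_{n}}_{F}\le\norm{H^{2}-I_{n}}_{F}$ is
a familiar estimate for the polar decomposition \cite[Chapter~8]{HighamF}. The
condition number $K$ is also used in \cite{BMM}. Criteria for the completion of
Cholesky factorization can be found in \cite[Chapter~10]{Higham} and
\cite{Rump}, and the continuity argument is included only to keep the proof
self-contained. What this work adds is the formulation \eqref{eq:U} for an
arbitrary pair $(B,V)$ and its use for both stages.

\section{Conclusions}
\label{sec:con}
Up to an orthogonal factor, a computed pass differs from an exact pass by a
relative error of at most $2\theta(B)$. Two applications of this fact prove the
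theorem of Guan and Fan on RCholeskyQR2 with all its constants, and two more
prove their bounds for CholeskyQR2. Sparsity is used only to bound
$\norm{X}_{F}$, and randomness only through the event \eqref{eq:event}. The
Householder variant, which \cite{GF} also discusses, has a different first stage
and is not treated here.

\begin{thebibliography}{99}

\bibitem{Bal}
O.~Balabanov, Randomized Cholesky QR factorizations, arXiv:2210.09953 (2022).

\bibitem{BMM}
O.~Balabanov, M.~Melnichenko and M.~W.~Mahoney, Stable matrix-free Q-less QR via
preconditioning and randomization, arXiv:2610.16101 (2026).

\bibitem{FGL}
Y.~Fan, Y.~Guo and T.~Lin, A novel randomized XR-based preconditioned CholeskyQR
algorithm, arXiv:2111.11148 (2021).

\bibitem{GI}
J.~E.~Garrison and I.~C.~F.~Ipsen, A randomized preconditioned Cholesky-QR
algorithm, arXiv:2406.11751 (2024).

\bibitem{GF}
H.~Guan and Y.~Fan, Analysis of randomized CholeskyQR for sparse matrices,
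arXiv:2506.04208 (2025). Numbering and constants refer to the version with this
title.

\bibitem{HSBY}
A.~J.~Higgins, D.~B.~Szyld, E.~G.~Boman and I.~Yamazaki, Analysis of randomized
Householder-Cholesky QR factorization with multisketching, Numer. Math. 157
(2025), 1695--1737.

\bibitem{Higham}
N.~J.~Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM,
Philadelphia, 2002.

\bibitem{HighamF}
N.~J.~Higham, Functions of Matrices: Theory and Computation, SIAM, Philadelphia,
2008.

\bibitem{LF}
Y.~Liu and M.~Fasi, Three mixed-precision preconditioners for CholeskyQR,
arXiv:2611.32915 (2026).

\bibitem{RT}
V.~Rokhlin and M.~Tygert, A fast randomized algorithm for overdetermined linear
least-squares regression, Proc. Natl. Acad. Sci. USA 105 (2008), 13212--13217.

\bibitem{Rump}
S.~M.~Rump, Verification of positive definiteness, BIT 46 (2006), 433--452.

\bibitem{SS}
G.~W.~Stewart and J.~Sun, Matrix Perturbation Theory, Academic Press, 1990.

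\bibitem{YNYF}
Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa and T.~Fukaya, Roundoff error
analysis of the CholeskyQR2 algorithm, Electron. Trans. Numer. Anal. 44 (2015),
306--326.

\end{thebibliography}

\end{document}
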